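# Bipartite Ranking From Multiple Labels: On Truthfulness Versus Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasik et al. (2025) showed that loss aggregation can make a skewed label a *dictator*, whereas label aggregation is Pareto optimal and treats two deterministic labels evenly. How far can this be extended? We ask for a Pareto optimal method under which no label source gains more than $\varepsilon$ in AUC by distorting its own label, and we determine the AUC that such a method can guarantee to every label. For each fixed number $K\ge2$ of stochastic labels, the answer is $\Theta(\varepsilon^{K-1})$. This order is attained by a sequence of dictators who each concede a little. Moreover, every such method keeps one fixed label within $O(K\varepsilon)$ of its Bayes-optimal AUC on all distributions. Even for deterministic labels, the guarantees of label aggregation cannot be extended from two labels to three.

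## 1 Introduction

In bipartite ranking, one orders instances so as to maximize the area under the ROC curve (AUC) for a binary label. When several sources each supply a label, a single ranking must serve them all. Lukasik et al. (2025) compared two ways of producing it. *Loss aggregation* adds the per-label AUCs, and *label aggregation* adds the labels. With suitable costs, both are Pareto optimal. However, loss aggregation gives extra weight to skewed labels, which can then dictate the ranking. In their experiments, label aggregation also achieves a better minimum per-label AUC.

This points to two desirable properties. The first is *truthfulness*: a source should not obtain a better ranking by distorting its label, for example by making it more skewed. The second is *balance*: every label should be guaranteed a reasonable AUC. For two deterministic labels, label aggregation is perfect on both counts. *Can any Pareto optimal method come close to this in general?*

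We show that none can, and we find the exact exponent of the trade-off. Our contributions are as follows (cf. Table 1).

(i) We formalize both properties (§3). For deterministic labels, we show that they are compatible with Pareto optimality for two labels but not for three (§4).

(ii) For stochastic labels, we show that every Pareto optimal, approximately truthful method has an approximate dictator (§5.1).

(iii) Our main result is that the best AUC guarantee of such a method is $\Theta(\varepsilon^{K-1})$ for fixed $K$ (§5.2, §5.3).

| Pareto optimal method | Labels | Gain from distortion | Guaranteed AUC | Result |
|---|---|---|---|---|
| Loss aggregation | deterministic, $K=2$ | $1$ | $0$ | 4.1 |
| Label aggregation | deterministic, $K=2$ | $0$ | $1/2$ | 4.1 |
| Label aggregation | deterministic, $K\ge3$ | $0$ | $0$ | 4.1 |
| Label aggregation | stochastic, $K=2$ | $1$ | $0$ | 4.1 |
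| Any | deterministic, $K\ge3$ | $\ge c^2/(1+c)$ | $c$ | 4.2 |
| Any | stochastic | $\le\varepsilon$ | $\le(CK^2\varepsilon)^{K-1}$ | 5.2 |
| Serial concession | stochastic | $\le\varepsilon$ | $\ge\varepsilon^{K-1}/4$ | 5.3 |

*Table 1: Worst-case gains and guarantees. $C$ is an absolute constant.*

## 2 Background and Notation

Let $(\mathcal X,\mu)$ be an atomless probability space, such as $[0,1]$. Integrals are with respect to $\mu$. We identify a *label* with its class-probability function $h:\mathcal X\to[0,1]$. We take $h$ to be measurable and finitely valued, with prior $\pi=\int h\in(0,1)$. It is *deterministic* if its values lie in $\{0,1\}$.

A measurable scorer $f:\mathcal X\to\mathbb R$ has *rank function*
$$r_f(x)=\mu(f<f(x))+\tfrac12\mu(f=f(x)).$$
We write $\bar r(G)$ for the mean of a rank function $r$ on a set $G$.

The AUC is the probability that a random positive is ranked above a random negative, with ties counting one half. For independent $X,X'\sim\mu$,
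$$u_h(f):=\mathrm{AUC}(f;h)-\frac12=\frac{\int(h-\pi)\,r_f}{\pi(1-\pi)}=\frac{\mathbb E\big[(h(X)-h(X'))\,\mathrm{sgn}(f(X)-f(X'))\big]}{4\pi(1-\pi)}.\tag{1}$$
Thus $u_{1-h}=-u_h$, and the extreme values of $u_h$ are $\pm\beta(h)$, where
$$\beta(h)=\frac{\mathbb E|h(X)-h(X')|}{4\pi(1-\pi)}\le\frac12 .$$
We say that $f$ *follows* a function $\gamma$ if $\gamma(x)>\gamma(x')$ implies $f(x)>f(x')$ for almost every pair $(x,x')$.

## 3 Truthful and Balanced Ranking From Multiple Labels

A *profile* $\eta=(\eta_1,\dots,\eta_K)$ lists the labels reported by $K\ge2$ sources. A *method* $M$ is any map from profiles to scorers. We assume no continuity, symmetry or computational efficiency. Our impossibility results also cover methods that use the joint law of the labels, since one may restrict these to conditionally independent labels.

**Definition 3.1 (Pareto optimality).** $M$ is *Pareto optimal* if, at every profile, no scorer has an AUC at least that of $M(\eta)$ for every label and a larger AUC for some label.

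**Definition 3.2 (Truthfulness).** $M$ is *$\varepsilon$-truthful* if, whenever $\eta'$ differs from $\eta$ only in coordinate $k$,
$$\mathrm{AUC}(M(\eta');\eta_k)\le\mathrm{AUC}(M(\eta);\eta_k)+\varepsilon .$$

This property is meaningful even without strategic sources. It says that training on a corrupted label cannot improve the AUC for the clean label by more than $\varepsilon$.

**Definition 3.3 (Floor).** The *floor* of $M$ is $\inf_\eta\min_k\mathrm{AUC}(M(\eta);\eta_k)$.

The floor is the worst case of the Min AUC metric of Lukasik et al. Complementary labels show that it is at most $1/2$. Any Pareto optimal method that maximizes the minimum AUC attains $1/2$, because a constant scorer does.

## 4 The Limits of Loss and Label Aggregation

Lukasik et al. (2025, Propositions 5.2 and 5.4) show that equally weighted loss aggregation has Bayes-optimal scorer $\sum_k\eta_k/(\pi_k(1-\pi_k))$, where $\pi_k$ is the prior of $\eta_k$. Label aggregation with linear costs has Bayes-optimal scorer $\sum_k\eta_k$. We identify the two methods with these scorers.

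**Proposition 4.1.**

(a) On deterministic labels, label aggregation is $0$-truthful. Its floor is $1/2$ for $K=2$ and $0$ for $K\ge3$.

(b) Loss aggregation on two deterministic labels has floor $0$ and is not $\varepsilon$-truthful for any $\varepsilon<1$. The same holds for label aggregation on two stochastic labels.

No other Pareto optimal method repairs the failure at $K=3$.

**Proposition 4.2.** Let $K\ge3$. If a method on deterministic labels is Pareto optimal and $\varepsilon$-truthful, and has floor $c$, then $\varepsilon\ge c^2/(1+c)$.

In particular, if such a method never ranks a label worse than chance, some source can gain arbitrarily close to $1/6$ in AUC by distortion.

## 5 The Optimal Trade-off for Stochastic Labels

### 5.1 Approximate truthfulness yields label dictatorship

**Theorem 5.1.** There is an absolute constant $C_0$ such that, for every $\varepsilon>0$, every Pareto optimal, $\varepsilon$-truthful method has a source $k$ with
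$$\mathrm{AUC}(M(\eta);\eta_k)\ge\max_f\mathrm{AUC}(f;\eta_k)-C_0K\varepsilon\qquad\text{for all profiles }\eta .$$

Under loss aggregation, the identity of the dictator depends on the priors. Here it is the same for all distributions.

### 5.2 The floor is of order at most $\varepsilon^{K-1}$

Theorem 5.1 allows the dictator to concede about $\varepsilon$. One might hope to share this concession among the other labels and obtain a floor of about $\varepsilon/K$. Our main result rules this out.

**Theorem 5.2.** There is an absolute constant $C$ such that, for all $K\ge2$ and $\varepsilon>0$, every Pareto optimal, $\varepsilon$-truthful method has floor at most $(CK^2\varepsilon)^{K-1}$.

The proof fixes the labels one at a time. At each stage there is a set of some measure $L$ that the remaining sources cannot move far against the dictator. Among these sources there is a second dictator $A$.

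Suppose that, whatever $A$ reports, the others can still move a set of measure $\theta L$. Pareto optimality then lets $A$ capture their concession, by claiming a conflict with them and being compensated for giving it up. Each use of this device gains $A$ about $\theta L$ and loses only $O(K^2\varepsilon)L$. If $\theta\gg K^2\varepsilon$, repeated use moves the original set, which is a contradiction. So some label for $A$ shrinks the available concession by a factor $O(K^2\varepsilon)$.

### 5.3 A matching method

Let $\mathcal S_0$ be the set of all scorers. For $k=1,\dots,K$, put
$$V_k=\max_{f\in\mathcal S_{k-1}}\mathrm{AUC}(f;\eta_k),\qquad\mathcal S_k=\{f\in\mathcal S_{k-1}:\mathrm{AUC}(f;\eta_k)\ge(1-\varepsilon)V_k\}.$$
*Serial concession* returns a maximizer of $\sum_k\mathrm{AUC}(f;\eta_k)$ over $\mathcal S_K$.

**Proposition 5.3.** For $0<\varepsilon\le1/2$, serial concession is Pareto optimal and $\varepsilon$-truthful, and has floor at least $\varepsilon^{K-1}/4$.

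Hence the exponent $K-1$ in Theorem 5.2 is exact for every $K$.

## 6 Related Work

**Ranking from multiple labels.** The model, the two aggregation methods and the notion of label dictatorship are taken from Lukasik et al. (2025). They analyze particular objectives, whereas our bounds apply to all methods.

**Exact truthfulness.** Hylland (1980) proved that strategyproof, ex ante efficient choice of lotteries is dictatorial. The limit $\varepsilon\to0$ of Theorem 5.1 is the analogue for rankings; the contribution here is the error bound, which Theorem 5.2 needs. Our proof uses the decisive sets of Arrow (1951). It also uses the familiar fact that two parties cannot both capture the gains from trade (cf. Zhou, 1991).

Proposition 4.2 parallels the impossibility for dichotomous preferences conjectured by Bogomolnaia et al. (2005) and proved by Brandl et al. (2021), where free-riding is also a central issue. Impossibilities for voters who submit full rankings appear in arXiv:2602.06582.

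**Approximate truthfulness.** The closest work is Schummer (2004), on efficient and approximately strategyproof rules for two-agent exchange economies. A working-paper version also treats lotteries. He finds that such rules are inequitable but more flexible than dictatorship. The idea of letting a dictator make a small concession is his, and Proposition 5.3 iterates it. Birrell and Pass (2011) obtain approximately strategyproof voting rules by randomizing and approximating the outcome. To our knowledge, no earlier result shows that a factor of order $\varepsilon$ must be lost for every additional agent.

## 7 Conclusion and Future Work

Label aggregation is Pareto optimal, truthful and balanced for two deterministic labels. No method has all three properties for three deterministic labels or for two stochastic ones. For stochastic labels, tolerating a gain of $\varepsilon$ buys a floor of order exactly $\varepsilon^{K-1}$.

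Our constants are large, and Theorem 5.2 is informative only when $\varepsilon<1/(CK^2)$. We do not know whether the factor $K^2$ can be removed. The sharp trade-off for deterministic labels is also open. Finally, the proofs use exact Pareto optimality, and relaxing it may change the rate.

## References

- K. Arrow. *Social Choice and Individual Values*. Wiley, 1951.
- E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.
- A. Bogomolnaia, H. Moulin and R. Stong. Collective choice under dichotomous preferences. *Journal of Economic Theory*, 2005.
- F. Brandl, F. Brandt, D. Peters and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. *EC*, 2021.
- A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Mimeo, 1980.
- H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research*, 1974.
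- M. Lukasik, L. Chen, H. Narasimhan, A. K. Menon, et al. Bipartite ranking from multiple labels: on loss versus label aggregation. arXiv:2504.11284, 2025.
- J. Schummer. Almost-dominant strategy implementation: exchange economies. *Games and Economic Behavior*, 2004.
- L. Zhou. Inefficiency of strategy-proof allocation mechanisms in pure exchange economies. *Social Choice and Welfare*, 1991.
- *The impossibility of strategyproof rank aggregation*. arXiv:2602.06582, 2026.

# Appendix

## A Helper results

**Lemma A.1.** For any finite list of labels $h_k$, the attainable AUC vectors form a convex polytope. A scorer is Pareto optimal if and only if it follows $\sum_kw_kh_k$ for some weights $w_k>0$.

*Proof.* Up to a null set, partition $\mathcal X$ into finitely many cells $Q_i$ of positive measure on which all labels are constant. The AUC vector is an affine image of $T(f)=(\int_{Q_i}r_f)_i$.

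As in (1), for $\gamma$ constant on cells, $\int\gamma r_f$ is maximized exactly by the scorers that follow $\gamma$. These include a strict ordering of the cells. Hence $T(f)$ lies in the convex hull of the vectors of strict orderings.

Conversely, a strict ordering assigns to $Q_i$ an interval in $[0,1]$ of length $\mu(Q_i)$, and $T_i$ is the integral of $t$ over that interval. Given a convex combination of orderings, let $p_i$ be the same combination of the indicators of these intervals. Since $\mu$ is atomless, some $f$ maps $\mu|_{Q_i}$ to $p_i(t)\,dt$ for every $i$. As $\sum_ip_i=1$, we have $r_f=f$, so $T(f)$ is the given combination.

Finally, the Pareto optimal points of a polytope are exactly the maximizers of linear functionals with strictly positive coefficients (Isermann, 1974). ∎

Call a method *$e$-stable* if no group of sources with a common label $h$ can increase $u_h$ by more than $e$ through any joint change of reports. Changing one report at a time shows that **an $\varepsilon$-truthful method is $K\varepsilon$-stable**.

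Let $\mathcal L_m$ denote the set of labels with prior in $[m,1-m]$.

**Lemma A.2.** There is an absolute constant $C_0$ such that the following holds for all $e>0$, all $m\in[0,1/4]$ and any number of sources. Every Pareto optimal, $e$-stable method on profiles from $\mathcal L_m$ has a source $k$ with $u_{\eta_k}(M(\eta))\ge\beta(\eta_k)-C_0e$ for all such profiles.

*Proof.* By enlarging $C_0$, we may assume that $e$ is below a small absolute constant.

Split the sources into nonempty groups $S$ and $T$. Let $F(h,g)$ be the output when $S$ reports $h$ and $T$ reports $1-g$. Put
$$d(h)=u_h(F(h,h)),\qquad D(h,g)=\sup_f|u_h(f)-u_g(f)|.$$
By stability for $T$, whenever $S$ reports $h$ the output has $u_h\ge d(h)-e$. By stability for $S$, we have $u_g(F(h,g))\le d(g)+e$. These two facts give
$$|d(h)-d(g)|\le2e+D(h,g).\tag{2}$$
Using them again together with (2),
$$|u_h(F(h',h''))-d(h)|\le3e+2\max\{D(h,h'),D(h,h'')\}.\tag{3}$$

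**Step 1: $|d(h)|\ge\beta(h)-131e$.** Write $\beta=\beta(h)$, assume $\beta>131e$, and set $\tau=16e/\beta$. Let $E$ contain a fraction $\tau$ of each level set of $h$. Define
$$\zeta=(h-\pi)\mathbf 1_E,\qquad h_i=h-\tfrac i5\zeta\quad(0\le i\le5),\qquad Z(f)=\frac{\int\zeta r_f}{\pi(1-\pi)} .$$
Each $h_i$ is a label with prior $\pi$, and $u_{h_i}=u_h-\frac i5Z$. The extreme values of $Z$ are $\pm z$, where
$$4\pi(1-\pi)z=\tau^2\,\mathbb E|h(X)-h(X')|+2\tau(1-\tau)\,\mathbb E|h(X)-\pi| .$$
Since $\mathbb E|h(X)-\pi|\le\mathbb E|h(X)-h(X')|\le2\mathbb E|h(X)-\pi|$, we get $16e\le z\le32e$.

The output $F(h_a,h_b)$ follows $wh_a-w'h_b$ for some $w,w'>0$. Let $U_{ab}$ be its value of $u_h$. Suppose that $w=w'$ at all six profiles in the table below. Then $Z=z\,\mathrm{sgn}(b-a)$ at each of them, and stability gives the following inequalities.

| True $(a,b)$ | Reported $(a,b)$ | Inequality |
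|---|---|---|
| $(2,1)$ | $(0,1)$ | $U_{01}\le U_{21}+\frac45z+e$ |
| $(4,1)$ | $(2,1)$ | $U_{21}\le U_{41}+e$ |
| $(4,1)$ | $(4,3)$ | $U_{41}\le U_{43}+e$ |
| $(4,3)$ | $(4,5)$ | $U_{43}\le U_{45}-\frac65z+e$ |
| $(0,5)$ | $(4,5)$ | $U_{45}\le U_{05}+e$ |
| $(0,5)$ | $(0,1)$ | $U_{05}\le U_{01}+e$ |

Summing gives $z\le15e$, a contradiction.

So $w\ne w'$ at one of these profiles, and its output follows $h$ or $-h$ outside $E$. Pairs meeting $E$ account for at most $2\tau\beta$ of $\beta$. By (1), $|U_{ab}|\ge\beta-4\tau\beta=\beta-64e$. Since $D(h,h_i)\le32e$, inequality (3) proves the claim.

**Step 2: $S$ or $T$ is decisive.** Call a group *decisive* if the output has $u_h\ge\beta(h)-266e$ whenever all its members report a common label $h$.

The labels in $\mathcal L_m$ with $\beta\ge133e$ form a path-connected subset of $L^1$. To see this, let $Q$ be a set of measure $\pi$ on which $h$ is largest. Along the segment from $h$ to $\mathbf 1_Q$, the prior is constant and $\beta$ moves linearly to $1/2$. Any two deterministic labels are in turn joined by a path of deterministic labels whose priors vary linearly.

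Along these paths $|d|\ge2e$ by Step 1, and nearby labels have small $D$. By (2), $d$ has constant sign. If the sign is positive, then $S$ is decisive, since the requirement is vacuous for $\beta<133e$. If it is negative, then $T$ is decisive, by symmetry.

**Step 3: some single source is decisive.** The set of all sources is decisive by Pareto optimality. Suppose that a minimal nonempty decisive group has more than one member. Split it into nonempty groups $S_1,S_2$, and let $S_3$ be its complement. By minimality and Step 2, the union of any two of these three groups is decisive. In particular, $S_3\ne\emptyset$.

Take disjoint sets $I_1,I_2,I_3$, each of measure $\nu=\sqrt e$. Let $v\in[-1,1]^3$ stand for the label $\frac12+\frac12\sum_lv_l\mathbf 1_{I_l}$. Describe an output by the numbers $x_l=2\bar r(I_l)-1\in[-1,1]$. By (1), the label $v$ has
$$u=\frac{\nu\,(v\cdot x)}{4\pi(1-\pi)} .$$
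This has two consequences.

- A group with label $v$ can raise $v\cdot x$ by at most $\nu$.
- If two groups report $v$, and all $|v_l|\ge0.01$, then $x=\mathrm{sgn}(v)+O(\nu)$. Indeed, $v\cdot x=\|v\|_1-O(\nu)$ is attainable, and the union of the two groups is decisive.

Let the three groups report
$$v^1=(-1,\tfrac14,\tfrac14),\qquad v^2=(\tfrac14,-1,\tfrac14),\qquad v^3=(\tfrac14,\tfrac14,-1).$$
After renumbering the groups and sets together, $S_1$ has the largest total weight in Lemma A.1. Then $I_1$ is ranked below the complement of $I_1\cup I_2\cup I_3$, so $x_1=-1+O(\nu)$.

Now put $p=(-1,\frac14,-\frac14)$ and $q=(1,0.01,-0.01)$. For any output, write $s=1-x_1\ge0$ and $y=(1-x_2)+(1+x_3)\in[0,4]$. Then
$$p\cdot x=-\tfrac12+s-\tfrac y4,\qquad q\cdot x=1.02-s-\tfrac y{100},\qquad\tfrac32-\tfrac s4-y\le v^3\cdot x\le\tfrac32-\tfrac s4 .$$
The following inequalities hold up to $O(\nu)$.

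- At $(p,v^2,q)$, group $S_1$ could report $q$, so $s\ge y/4$. Group $S_3$ could report $v^2$, so $s\le0.04$. Hence $y\le0.16$.
- At $(p,v^2,v^3)$, group $S_3$ could report $q$. Hence $s\le0.68$, and $p\cdot x\le0.18$.
- At $(v^1,v^2,v^3)$, we have $s\ge2$, so $p\cdot x\ge0.5$.

The last two statements contradict stability for $S_1$ with label $p$. ∎

## B Proofs of results in the body

### B.1 Proof of Proposition 4.1

(a) Consider a pair with $\eta_k(x)=1$ and $\eta_k(x')=0$. The truthful report maximizes $f(x)-f(x')$ for all such pairs at once. For $K=2$ this difference is nonnegative, so the AUC is at least $1/2$. For $K\ge3$, the profile $(h,1-h,\dots,1-h)$ gives $h$ an AUC of $0$.

(b) Take $I''\subset I'\subset I$ with $0<\mu(I'')<\mu(I')<\mu(I)\le1/2$. At the profile $(\mathbf 1_I,1-\mathbf 1_{I'})$, loss aggregation ranks $I'$ last. The first label thus has AUC at most $1-\mu(I')/\mu(I)$. If its source reports $\mathbf 1_{I''}$, then $I''$ is ranked above the complement of $I$, and the true AUC is at least $\mu(I'')/\mu(I)$. Let $\mu(I'')\to\mu(I)$.

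For label aggregation, the profile $(\frac12\mathbf 1_I,1-\frac34\mathbf 1_I)$ puts $I$ last. If the first source reports $\mathbf 1_I$, then $I$ is put first. Let $\mu(I)\to0$. ∎

### B.2 Proof of Proposition 4.2

Assume $c>0$, and fix $a\in(0,c)$ and a small $\delta>0$. Partition $\mathcal X$ into sets $I,O,Q$ of measures $a\delta$, $(1-a)\delta$ and $1-\delta$. Let
$$\eta_1=\mathbf 1_I,\qquad\eta_2=\mathbf 1_Q,\qquad\eta_k=1-\mathbf 1_O\quad(k\ge3).$$

Suppose source 1 reports $\mathbf 1_{I\cup O}$, and let $w$ be the weights from Lemma A.1. If $w_1\le w_2$, then $O$ is below $Q$, and the reported label has AUC at most $a<c$. So $w_1>w_2$, and $I$ is above both $Q$ and $O$. By truthfulness, $\mathrm{AUC}(M(\eta);\mathbf 1_I)\ge1-\varepsilon$.

Consequently, $M(\eta)$ ranks $Q$ above $I$ on at most a fraction $\varepsilon+\delta$ of their pairs, counting ties as one half. Source 2 therefore has AUC at most $1-a+a(\varepsilon+\delta)$.

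Now suppose instead that source 2 reports $1-\mathbf 1_I$. The labels $k\ge3$ keep $O$ below $Q$. The floor forces $Q$ above $I$ on at least a fraction $c-\delta$ of their pairs. Hence $a(c-\varepsilon-2\delta)\le\varepsilon$. Let $\delta\to0$ and $a\to c$. ∎

### B.3 Proof of Theorem 5.1

Apply Lemma A.2 with $m=0$ and $e=K\varepsilon$. ∎

### B.4 Proof of Theorem 5.2

**Parameters.** Put
$$e=K\varepsilon,\qquad m=C_1e,\qquad\omega=2Km,\qquad\theta=2^{10}\omega,$$
where $C_1$ is a large absolute constant. We may assume that $\omega$ is below a small absolute constant, since otherwise the theorem is trivial for large $C$. In particular, $2e\le\omega$ and $\theta\le1$.

By (1), stability has the following form. A group with label $v$ cannot raise $\int vr$ by more than $e\int v$. A group with label $1-v$ cannot lower $\int vr$ by more than $e\int v$.

**The first label.** Partition $\mathcal X$ into $X_1,\dots,X_4$, each of measure $1/4$. Throughout, the dictator $H$ of Theorem 5.1 has the label $\eta_H$ with values $0,\frac25,\frac35,1$ on these sets.

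For $x\in X_3$, let $\ell(x)$ be the measure of the points of $X_1\cup X_2$ ranked above $x$, plus that of the points of $X_4$ ranked below $x$. Ties count one half. By (1), we have $\beta(\eta_H)-u_{\eta_H}\ge\frac25\int_{X_3}\ell$. So, whatever the other sources report,
$$\int_{X_3}\ell\le3C_0e.\tag{4}$$

Write each other label as $v_k$ or $1-v_k$, and scale the weights of Lemma A.1 so that $w_H=5$. The output then follows
$$\gamma=5\eta_H+\sum_{k\ne H}\pm w_kv_k,$$
with a minus sign for labels $1-v_k$. Suppose all $v_k$ vanish outside a subset of $X_2\cup X_3$ of measure at most $\omega$. Off that subset, $\gamma$ equals $0,2,3,5$ on $X_1,\dots,X_4$. Hence, almost everywhere,
$$\begin{gathered}\gamma>2\Rightarrow r\ge\tfrac12-\omega,\qquad\gamma>3\Rightarrow r\ge\tfrac34-\omega,\\ \gamma<2\Rightarrow r\le\tfrac14+\omega,\qquad\gamma<3\Rightarrow r\le\tfrac12+\omega,\qquad\gamma<5\Rightarrow r\le\tfrac34 .\end{gathered}\tag{5}$$

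**Stages.** We now *freeze* the labels of the other sources one at a time. Sources other than $H$ that are not frozen are *free*. Call a set $G$ of positive measure *stuck* in either of two cases:

- $G\subset X_3$, and $\bar r(G)\ge\frac12-\frac1{32}$ for all reports of the free sources;
- $G\subset X_2$, and $\bar r(G)\le\frac12+\frac1{32}$ for all reports of the free sources.

A stuck set remains stuck when more sources are frozen.

At *stage $j$* there are $j$ free sources, and the following conditions hold.

1. Each frozen label is either $v_k$ with $v_k$ supported in $X_2$, or $1-v_k$ with $v_k$ supported in $X_3$. Each $v_k$ equals $1$ on some stuck set.
2. The supports of these $v_k$ are disjoint, and each has measure at most $2m$. Let $N$ be their union.
3. There is a stuck set $G$ disjoint from $N$, with $\mu(G)=m\theta^{K-1-j}$.

Stage $K-1$ holds with nothing frozen. Indeed, $r\ge\frac12-\ell$ on $X_3$, so by (4) every $G\subset X_3$ of measure $m$ is stuck once $C_1\ge96C_0$.

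Replacing $M$ by $\eta\mapsto-M(1-\eta)$, and complementing all labels, reverses the ranks and the order of the $X_i$. It preserves all hypotheses. At any stage we may therefore assume $G\subset X_3$ or $G\subset X_2$, as convenient.

**Lemma B.1.** If stage $j\ge2$ holds, then one more source can be frozen so that stage $j-1$ holds.

*Proof.* Assume $G\subset X_3$, and put $L=\mu(G)$ and $\lambda=L/m\le1$. Choose
$$J\subset X_3\setminus(N\cup G)\ \text{ with }\mu(J)=m,\qquad G'\subset X_2\setminus N\ \text{ with }\mu(G')=\theta L .$$
The set $N\cup G\cup J\cup G'$ has measure at most $\omega$. Split $J$ into $n=\lceil1/\omega\rceil$ equal parts $J_1,\dots,J_n$. Define
$$\kappa_l=1-\frac l{2n}\in[\tfrac12,1),\qquad y_i=\sum_{l\le i}\kappa_l\mathbf 1_{J_l},\qquad a_i=\mathbf 1_G+\lambda y_i\qquad(0\le i\le n).$$
We will find a free source $A$ and an index $i$ such that freezing $A$ at $1-a_i$ makes $G'$ stuck. This gives stage $j-1$.

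**Step 1: a second dictator.** We claim that some free source $A$ has a report $a^*$ such that, whatever the other free sources report,
$$\int y_n\,(r-\tfrac12)\le m/64.\tag{6}$$

Let $R=X_3\setminus N$ and $\rho=\mu(R)\in[\frac15,\frac14]$. A superscript $R$ denotes a quantity computed in the probability space $(R,\mu/\rho)$. On $R$,
$$|r-\tfrac12-\rho r^R|\le\omega+\ell.\tag{7}$$

Let $h$ be a label on $R$ with prior $\pi\in[m,1-m]$, and let $\hat h$ extend it by the constant $\pi$. We have $\int_R|h-\pi|\le2\rho\pi(1-\pi)$ and $\pi(1-\pi)\ge m/2$. Thus (1), (4) and (7) show that every output satisfies
$$|u_{\hat h}-\rho^2u^R_h|\le\xi:=\omega+6C_0/C_1.\tag{8}$$

Define a method for the free sources on $R$ by extending their labels, applying $M$, and restricting the output to $R$. It is Pareto optimal by Lemma A.1, because $\eta_H$ and the frozen labels are constant on $R$. It is $25(e+2\xi)$-stable by (8). Lemma A.2 gives it a dictator $A$, with error $O(\xi)$. Let $B$ be the group of the other free sources.

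The label $y=y_n$ has prior in $[2m,5m]$ on $R$. Let $a^*=1-\hat y$. If $A$ reports $a^*$ and $B$ reports $\hat y$, then $u^R_y$ is within $O(\xi)$ of its minimum. By (8) and the stability of $M$ for $B$, this remains true for arbitrary reports of $B$.

By (1), $\int_Ryr^R$ is then within $O(\xi)m$ of its minimum. That minimum is at most $5m^2$, as one sees by ranking $J$ last. Now (4) and (7) give $\int y(r-\frac12)\le O(\xi)m$. The implied constant is absolute, so (6) holds for large $C_1$ and small $\omega$.

**Step 2: a family of profiles.** Suppose, for a contradiction, that freezing $A$ at $1-a_i$ fails to make $G'$ stuck for every $i$.

Consider any profile in which $A$ reports $1-a_i$ and $B$ reports a common label supported on $G'\cup J$. Then
$$w_A\le1,\quad\text{and hence}\quad\gamma>2\text{ on }J.\tag{9}$$
Indeed, $w_A>1$ would give $\gamma<2$ on $G$. By (5), $G$ would not be stuck.

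Let $r_i$ be the rank function when $A$ reports $1-a_i$ and $B$ reports
$$b=\mathbf 1_{G'}+\lambda\mathbf 1_J .$$
Let $w_B$ be the total weight of $B$ at this profile. On $J_l$,
$$\gamma=3+\lambda\big(w_B-w_A\kappa_l\mathbf 1[l\le i]\big).$$
Since the $\kappa_l$ strictly decrease, there is $t=t(i)\in\{0,\dots,i\}$ such that $\gamma<3$ on $J_l$ exactly when $l\le t$. Moreover, $\gamma>3$ on $J_l$ for all $l\ge t+2$.

**Step 3: the incentives of $B$.** We claim that
$$t(i)\ge1\quad\Longrightarrow\quad\frac{i-t(i)}n\ge104\,\omega.\tag{10}$$
Define
$$\Psi(r)=\frac1L\int b\,(r-\tfrac12)=\theta\big(\bar r(G')-\tfrac12\big)+\bar r(J)-\tfrac12 .$$
If $t\ge1$, then $w_B<w_A\le1$. Thus $\gamma<3$ on $G'$ and $\gamma<5$ on $J$. By (5),
$$\Psi(r_i)\le\frac{n-t}{4n}+2\omega .$$

Let $r'$ be the rank function when $B$ instead reports $b'=\mathbf 1_{G'}+\omega\theta\lambda\mathbf 1_J$. By our supposition, some reports of $B$ give $G'$ a mean rank above $\frac12+\frac1{32}$. Stability for the label $b'$ therefore gives
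$$\bar r'(G')\ge\tfrac12+\tfrac1{32}-\omega-2e\ge\tfrac12+\tfrac1{32}-2\omega .$$
Under $b'$ we have $\gamma>3$ on $J_l$ for $l>i$, and $\gamma>2$ on the rest of $J$ by (9). Hence
$$\Psi(r')\ge\frac\theta{32}+\frac{n-i}{4n}-3\omega .$$
Stability for $b$ gives $\Psi(r')\le\Psi(r_i)+\omega$. Combining the three bounds on $\Psi$ yields $(i-t)/(4n)\ge\theta/32-6\omega=26\omega$, which is (10).

**Step 4: the incentives of $A$.** Define
$$\Phi_i(r)=\frac1L\int a_i\,(r-\tfrac12)=\bar r(G)-\tfrac12+\frac1n\sum_{l\le i}\kappa_l\big(\bar r(J_l)-\tfrac12\big),\qquad\phi_i=\Phi_i(r_i).$$
Let $t=t(i)$. A source with label $1-a_t$ could report $1-a_i$, so $\phi_t\le\Phi_t(r_i)+\omega$.

By (5) and (9), $r_i\ge\frac34-\omega$ on $J_l$ for $l\ge t+2$, and $r_i\ge\frac12-\omega$ on all of $J$. Since $1/n\le\omega$, it follows that
$$\Phi_i(r_i)-\Phi_t(r_i)\ge\frac{i-t}{8n}-2\omega .$$
Therefore
$$\phi_{t(i)}\le\phi_i-\frac{i-t(i)}{8n}+3\omega .$$

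Apply this along $n,\,t(n),\,t(t(n)),\dots$. By (10), the sequence strictly decreases until it reaches $0$. At every step except possibly the last, (10) also gives $3\omega\le(i-t(i))/(32n)$. Summing,
$$\phi_0\le\phi_n-\tfrac3{32}+3\omega.\tag{11}$$

**Step 5: the contradiction.** Let $B$ report $b$, and let $A$ report $1-(y_n+\omega\mathbf 1_G)$. Write $r''$ for the resulting rank function. A source with this label could report $a^*$, so (6) gives
$$\int y_n\,(r''-\tfrac12)\le\frac m{64}+\omega L+2me\le m\big(\tfrac1{64}+2\omega\big).$$
Also $\gamma<3$ on $G$, so $\bar r''(G)\le\frac12+\omega$. Thus $\Phi_n(r'')\le\frac1{64}+3\omega$, and stability for $1-a_n$ gives $\phi_n\le\frac1{64}+4\omega$. By (11),
$$\bar r_0(G)-\tfrac12=\phi_0\le-\tfrac5{64}+7\omega<-\tfrac1{32}.$$
This contradicts the fact that $G$ is stuck. ∎

**The last label.** By Lemma B.1 we reach stage 1. There is then a stuck set $G$ of measure $m\theta^{K-2}$, and we may assume $G\subset X_2\setminus N$. Let the last source report $\mathbf 1_{X_1\cup G}$, and let $w$ be its weight.

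If $w\ge2$, then $\gamma=2+w$ on $G$. This exceeds the value of $\gamma$ on $X_1$ and on $(X_2\cup X_3)\setminus(N\cup G)$. So $\bar r(G)\ge\frac34-\omega$, which is impossible for a stuck set. Hence $\gamma=w<2$ on $X_1$, and the implications (5) remain valid.

Each frozen source has weight at most $1$. Otherwise its stuck set would have $\gamma<2$ (if it lies in $X_3$) or $\gamma>3$ (if it lies in $X_2$), which (5) rules out. Since the frozen supports are disjoint, $\gamma\ge2$ outside $X_1$.

Thus $X_1$ is ranked below everything else, and the last label has AUC at most
$$\frac{\mu(G)}{\mu(X_1\cup G)}\le4m\theta^{K-2}\le(2^{11}C_1K^2\varepsilon)^{K-1}.$$
This proves Theorem 5.2. ∎

### B.5 Proof of Proposition 5.3

All the maxima exist by Lemma A.1. A scorer dominating the output would lie in $\mathcal S_K$ and have a larger sum of AUCs, so the method is Pareto optimal.

The set $\mathcal S_{k-1}$ contains the output and does not depend on the report of source $k$. That source therefore obtains at most $V_k$ under any report, and at least $(1-\varepsilon)V_k$ under the true one. This proves $\varepsilon$-truthfulness.

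For the floor, we show by induction on $k$ that every label $g$ has AUC at least $\varepsilon^k/2$ under some scorer in $\mathcal S_k$. For $k=0$, take a constant scorer.

For the inductive step, take two scorers in $\mathcal S_{k-1}$: one attaining $V_k$, and one giving $g$ an AUC of at least $\varepsilon^{k-1}/2$. Mix their AUC vectors for the labels $\eta_1,\dots,\eta_k,g$ with weights $1-\varepsilon$ and $\varepsilon$. By Lemma A.1, some scorer attains this mixture. It lies in $\mathcal S_k$ and gives $g$ an AUC of at least $\varepsilon^k/2$.

Hence $V_k\ge\varepsilon^{k-1}/2$ for all $k$, and every label has AUC at least $(1-\varepsilon)\varepsilon^{K-1}/2\ge\varepsilon^{K-1}/4$. ∎
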